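# A four-thirds law for deterministic active inference in the Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical active inference agents can learn to cooperate in the Iterated Prisoner's Dilemma, while unequal learning rates produce an intricate pattern of successes and failures. We determine how large a mismatch cooperation can survive in the model of Demekas, Heins and Klein, with deterministic action selection and any fixed rewards for which cooperation is ever attempted. Let the faster agent have learning rate $\eta_1\le1$, and let $\eta_1/\eta_2$ range over $[r,2r]$ with $r\to\infty$. We prove that the fraction of ratios leading to permanent cooperation tends to one if $\eta_1r^3/\ln^2r\to0$, and to zero if this quantity tends to infinity. The boundary therefore lies at $\eta_2\asymp\eta_1^{4/3}/\ln^{2/3}(1/\eta_1)$. On its cooperative side, convergence typically takes of order $\eta_1/\eta_2^2$ trials, and we find the leading constant. Exceptional cooperative pairs exist far beyond the boundary, and for small $\eta_1$ we locate their largest ratio up to a bounded error.

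## 1 Introduction

Explanations of cooperation among selfish individuals often depend on those individuals being alike. When two learners follow the same deterministic rule, they try the same actions at the same times, and each finds that its cooperation is returned. Real learners differ, so it matters how much difference such an explanation can bear. The Iterated Prisoner's Dilemma (IPD) is the standard setting for this question [1].

Demekas, Heins and Klein [2] introduced a tractable model of the IPD under active inference (AIF). They showed how two agents with a common learning rate $\eta$ pass from defection, through an oscillation, to permanent cooperation under the Pavlov strategy [3]. Both transitions occur at times proportional to $1/\eta$. For unequal rates, their simulations show cooperation along "tendrils" in the $(\eta_1,\eta_2)$ plane. They attribute these to trials on which the two agents happen to cooperate simultaneously, but do not derive their size or extent.

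Here we derive both when the ratio of the rates is large. Cooperation survives an unbounded mismatch, but typically only up to a ratio of order $\eta_1^{-1/3}\ln^{2/3}(1/\eta_1)$. Our upper and lower bounds match, including the logarithm. To our knowledge, no such threshold has been published for this model.

### 1.1 Iterated Prisoner's Dilemma

On each trial, both players cooperate (C) or defect (D). Writing a player's own move first, we denote its rewards for CC, CD, DC, DD by $c_1,c_2,c_3,c_4$, where
$$c_2<c_4<c_1<c_3 .$$
The rewards in [2] are $\beta(3,1,4,2)$, for a precision $\beta>0$.

Cooperation through synchronised exploration is also studied as algorithmic collusion. Hansen, Misra and Pai [4] identified it in bandit pricing. Douglas, Provost and Sundararajan [5] prove that identical deterministic bandit learners come to prefer cooperation, and extend this to a class of upper-confidence-bound learners that differ in tie-breaking. Banchio and Mantegazza [6] analyse a related coupling between Q-learners, and Conjeaud [7] studies unequal exploration rates. Wolfe and Plotkin [8] find that varied learning rates can help populations of gradient learners, by a different mechanism. Our question is how quickly synchronisation is lost as two learning rates separate.

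### 1.2 Active inference

An AIF agent learns a generative model of its environment and acts to minimise expected free energy (EFE) [9]. Later applications to games have added factorised beliefs [10], empathy [11] and inference about intentions [12]. We keep the model of [2]: observations are exact, planning looks one step ahead, and there is no parameter information gain. The negative EFE is then the expected reward plus the entropy of the predicted outcome. This entropy is the source of the logarithm in our threshold.

Our analysis represents play by outcome counts, as in [5], and gives each state its own list of successors, in the manner of Diaconis and Fulton [13]. Simultaneous cooperation then becomes a problem about fractional parts. We treat it with second moments and oscillatory integrals, methods familiar from the metric theory of pair correlations [14, 15].

## 2 Learning Dynamics

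For each previous outcome and each of its own actions, agent $i$ predicts that its opponent will cooperate with probability
$$\frac{1/2+\eta_i n_C}{1+\eta_i(n_C+n_D)}.\tag{1}$$
Here $n_C$ and $n_D$ count the opponent's moves on earlier trials with that previous outcome and that action. This is the Dirichlet update of [2].

Let $p$ and $q$ be the predictions conditional on cooperating and on defecting. Up to a common constant, the negative EFEs are
$$f_C(p)=H(p)+c_1p+c_2(1-p),\qquad f_D(q)=H(q)+c_3q+c_4(1-q),$$
where $H$ is binary entropy in nats. The agent cooperates exactly when $f_C(p)>f_D(q)$. The initial joint state is arbitrary.

Throughout, the rewards are fixed and satisfy
$$\ln2+\tfrac12(c_1+c_2)>c_4.\tag{2}$$
This holds in [2] for every $\beta>0$. If it fails, then $f_C(1/2)\le c_4\le f_D(q)$ for all $q$, and nobody ever cooperates.

We write $\tau_1$ for the first trial with outcome CC, and $\tau_2$ for the first trial from which every outcome is CC. The agents reach the *cooperative steady state* if $\tau_2<\infty$.

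### 2.1 The analytic switching thresholds

Both $f_C$ and $f_D$ increase strictly on $[0,1/2]$, and $f_C<f_D$. By (2), there are unique $p_*,q_*\in(0,1/2)$ with $f_C(p_*)=c_4$ and $f_D(q_*)=f_C(1/2)$. They determine the constants in Table 1.

| Variable | Notation | Value for rewards $(3,1,4,2)$ |
|---|---|---|
| Inverse learning rates | $N=1/\eta_1,\ M=1/\eta_2$ | |
| Mismatch | $\rho=\eta_1/\eta_2=M/N$ | |
| Tolerance of exploitation | $a=1/(2p_*)-1$ | $\approx1.17$ |
| Initial delay | $b=1/q_*-2$ | $\approx5.03$ |
| Slope at exhaustion | $\gamma=2p_*^2f_C'(p_*)$ | $\approx0.34$ |

**Table 1: Variables and notation.**

Define an increasing function $\psi$ by
$$f_D\!\left(\frac1{\psi(u)}\right)=f_C\!\left(\frac1{2+2u}\right),\qquad \psi(u)>2,\qquad 0\le u<a,$$
and put $\psi(u)=\infty$ for $u\ge a$. In particular, $\psi(0)=b+2$.

Each of the four states runs a copy of the same learning process (Appendix A.1). Suppose a copy has been used $t$ times without producing CC. Say that agent 1 has cooperated alone $k$ times in it, and agent 2 has done so $l$ times. Then agent $i$ cooperates on the next use exactly when $t>T_i(k,l)$, where
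$$\begin{aligned}T_1(k,l)&=k-N+(N/2+l)\,\psi(k/N),\\ T_2(k,l)&=l-M+(M/2+k)\,\psi(l/M).\end{aligned}\tag{3}$$
Mutual cooperation requires a *collision*, meaning $\lfloor T_1\rfloor=\lfloor T_2\rfloor<\infty$. Identical agents collide at $(0,0)$, which recovers $\tau_1=b/(2\eta)+O(1)$. Unequal agents have a limited number of chances, because agent $i$ gives up after $\lceil a/\eta_i\rceil$ unreturned attempts.

## 3 Generalising the model

### 3.1 Different learning rates

Let $\Pi$ be the fraction, in Lebesgue measure, of ratios $\rho\in[r,2r]$ for which agents with rates $(\eta_1,\eta_1/\rho)$ reach the cooperative steady state. This fraction is governed by the quantity
$$\Lambda=\frac{1}{16a^2b^3\gamma^2}\cdot\frac{\ln^2r}{\eta_1r^3}.\tag{4}$$

**Theorem 1.** *Assume (2). Let $r\to\infty$, with $\eta_1\in(0,1]$ varying in any way.*

*(a) Outside a fraction at most $(1+o(1))\Lambda+O(r^{-2}\ln r+\eta_1/r)$ of the ratios, CC is never played and both agents eventually defect forever. In particular, $\Pi\to0$ if $\Lambda\to0$.*

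*(b) If $\Lambda\to\infty$, then $\Pi\to1$.*

*(c) If $r\le\eta_1^{-2/5}$, then*
$$(1-o(1))\frac{\Lambda}{1+30\Lambda}\le\Pi\le(1+o(1))\Lambda .$$

The transition takes place at $\Lambda\asymp1$, that is, at
$$\eta_2\asymp\frac{\eta_1^{4/3}}{\ln^{2/3}(1/\eta_1)}.\tag{5}$$
There is no averaging over $\eta_1$, so no special choice of the faster rate avoids this limit. Within the range of (c), we have $\Pi\sim\Lambda$ whenever $\Lambda\to0$, so the constant in (4) is exact. When $\Lambda$ tends to a number in $(0,1)$, cooperation and defection each occupy a positive fraction of the ratios.

Informally, the exponent arises as follows. When the slow agent first cooperates, the fast agent has only about $N\ln\rho/\rho$ attempts left. It now finds defection rewarding, and postpones those attempts until the slow agent has nearly given up as well. By then, the slow agent cooperates only about once in $\rho^2/\ln\rho$ trials. This suggests about $N\ln^2\rho/\rho^3$ collisions. Since the dynamics are deterministic, the main work is to show that these opportunities do not all fall on the same few values of $\rho$ (Appendix A.4).

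### 3.2 The critical time points

A mismatch is costly even when cooperation is reached.

**Theorem 2.** *Assume (2), and let $r\to\infty$ and $\Lambda\to\infty$. For all but a fraction $o(1)$ of the ratios in $[r,2r]$,*
$$\tau_1=(ab+o(1))\frac{\eta_1}{\eta_2^2},\qquad \tau_2=(3+o(1))\,\tau_1 .$$

Thus the $1/\eta$ law of [2] does not extend by substituting the smaller rate. In this regime, speeding up the faster agent delays cooperation in direct proportion. The two critical times do remain linearly related, with the factor 3 coming from the count in Lemma 1.

### 3.3 The last tendril

Beyond (5), cooperation becomes rare long before it becomes impossible.

**Theorem 3.** *Assume (2), and put $\vartheta=1+a/\eta_1-\lceil a/\eta_1\rceil\in(0,1]$. As $\eta_1\to0$, the supremum of the ratios that lead to the cooperative steady state is*
$$\frac{\psi(a-\vartheta\eta_1)}{b}+O(1)=(1+o(1))\frac{\ln\big(1/(\vartheta\eta_1)\big)}{b\gamma\vartheta\eta_1}.$$

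When $\vartheta$ is bounded away from zero, the smallest cooperative values of $\eta_2$ therefore have order $\eta_1^2/\ln(1/\eta_1)$. For such $\eta_1$, fine-tuning the slower rate raises the exponent from $4/3$ to $2$, and no further.

## 4 Conclusion

For deterministic agents with widely separated learning rates, the tendrils observed in [2] fill almost all of the ratios well below order $\eta_1^{-1/3}\ln^{2/3}(1/\eta_1)$, and almost none well above it. Similarity of the agents is therefore unnecessary for cooperation, but the amount of dissimilarity they can overcome has a definite limit.

These results are asymptotic, and we do not claim numerical accuracy at the rates simulated in [2]. We have not treated bounded ratios or stochastic action selection. Nor have we determined $\Pi$ exactly when $\Lambda$ tends to a positive constant, which seems to require control of the overlaps of more than two tendrils.

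## References

1. R. Axelrod and W. D. Hamilton. The evolution of cooperation. *Science* 211 (1981).
2. D. Demekas, C. Heins and B. Klein. An analytical model of active inference in the Iterated Prisoner's Dilemma. arXiv:2306.15494.
3. M. Nowak and K. Sigmund. A strategy of win-stay, lose-shift that outperforms tit-for-tat in the Prisoner's Dilemma game. *Nature* 364 (1993).
4. K. Hansen, K. Misra and M. Pai. Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science* 40 (2021).
5. C. Douglas, F. Provost and A. Sundararajan. The illusion of collusion. arXiv:2411.16574.
6. M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.
7. I. Conjeaud. Algorithmic collusion with endogenous exploration. arXiv:2312.02644.
8. J. P. Wolfe and J. B. Plotkin. Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054.
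9. T. Parr, G. Pezzulo and K. J. Friston. *Active Inference*. MIT Press, 2022.
10. J. Ruiz-Serra, P. Sweeney and M. S. Harré. Factorised active inference for strategic multi-agent interactions. arXiv:2411.07362.
11. M. Albarracin et al. Empathy modeling in active inference agents for perspective-taking and alignment. arXiv:2602.20936.
12. K. Mahadew and J. Shock. Intention inference under execution noise: separating aleatoric and epistemic uncertainty in social dilemmas. arXiv:2608.02440.
13. P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49 (1991).
14. Z. Rudnick and P. Sarnak. The pair correlation function of fractional parts of polynomials. *Comm. Math. Phys.* 194 (1998).
15. Z. Rudnick and N. Technau. The metric theory of the pair correlation function for small non-integer powers. arXiv:2107.07092.
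16. H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994, Chapter 1.
17. E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993, Chapter VIII, §1.

## A Supplementary Information

We write $F\ll G$ for $F=O(G)$, and $F\asymp G$ if also $G\ll F$. Constants may depend on the rewards and on parameters declared fixed. The distance from $z$ to the nearest integer is $\|z\|$.

### A.1 Reducing the generative model to one state

Let $\omega_1,\omega_2,\dots$ be the outcomes of the *one-state game*, in which the agents use (1) without conditioning on the previous outcome. We regard each trial of the actual game as a departure from the previous joint state.

**Lemma 1.** *The $j$th departure from any state has outcome $\omega_j$. Consequently:*

*(i) If $\omega$ contains no CC, then CC is never played. If $\omega$ is eventually constant, actual play is eventually equal to that constant.*

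*(ii) Suppose that $\omega_j=\mathrm{CC}$ exactly for $j\ge n$, that $n'$ terms of $\omega$ are CD or DC, and that $n>4n'+1$. Then $\tau_1=n+O(n'+1)$ and $\tau_2=3n+O(n'+1)$.*

*Proof.* The counts attached to a state change only on departures from that state. All states have the same prior and the same decision rule. Induction on $j$ gives the first claim. Each term of $\omega$ is used at most four times, which gives (i).

For (ii), at most $4n'+1<n$ trials depart from CD or DC, so none of them has outcome CC. Up to trial $\tau_1$ there is at most one departure from CC. Hence $\tau_1$ is the $n$th departure from DD.

The first $n-1$ departures from CC lead elsewhere, and the next arrival at CC is permanent. Up to trial $\tau_2$ there are therefore $n-1$ departures from CC, another $n-1$ departures from DD that avoid CC, and either $n-1$ or $n$ departures from DD to CC. ∎

### A.2 Deriving the switching thresholds

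Define a walk that starts at $(0,0)$. From $(k,l)$ it moves to $(k+1,l)$ if $\lfloor T_1\rfloor<\lfloor T_2\rfloor$, and to $(k,l+1)$ if $\lfloor T_2\rfloor<\lfloor T_1\rfloor$. Otherwise it stops. We use the convention $\lfloor\infty\rfloor=\infty$.

**Lemma 2.** *The walk stops after finitely many steps. If it stops at a collision $(k,l)$, the first CC in $\omega$ has index $\lfloor T_1(k,l)\rfloor+2$ and is preceded by $k+l$ terms CD or DC. Otherwise $\omega$ contains no CC and is eventually DD.*

*Proof.* After $k$ outcomes CD, $l$ outcomes DC and $d=t-k-l$ outcomes DD, agent 1 has
$$p_1=\frac{N/2}{N+k},\qquad q_1=\frac{N/2+l}{N+l+d}\ge\frac{N/2}{N+d},$$
and symmetrically for agent 2.

We claim that $k,l\le d$ until the first CC. If this holds at a given time, all four predictions lie in $(0,1/2]$. Cooperation by agent 1 then requires $q_1<p_1$, and hence $k<d$. Likewise, cooperation by agent 2 requires $l<d$. The claim follows by induction.

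So agent 1 cooperates exactly when $q_1<1/\psi(k/N)$, which is the condition $t>T_1(k,l)$. The same argument applies to agent 2.

On arrival at $(k,l)$ we have $t\le\min_i\lfloor T_i\rfloor+1$. This is true at the origin. The agents then play DD until equality holds, and those with the least $\lfloor T_i\rfloor$ cooperate on the next trial. Increasing $k$ or $l$ raises each finite $T_i$ by at least one, so the inequality holds again at the next point. Thus the counts follow the walk.

Finally, $T_1=\infty$ for $k\ge aN$ and $T_2=\infty$ for $l\ge aM$. The walk must therefore stop, and if it has not collided then both thresholds are infinite. ∎

### A.3 Deriving the analytic form of the tendrils

#### A.3.1 The curve of equal thresholds

Put $U=\psi^{-1}$ and $W=a-U$. We have
$$f_D(1/x)-c_4=\frac{\ln x+\Omega(1/x)}{x},$$
with $\Omega$ analytic at zero. The function $w\mapsto f_C(1/(2+2a-2w))-c_4$ is analytic at zero, vanishes there, and has derivative $\gamma>0$. Inverting it shows that, as $X\to\infty$,
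$$\frac{\gamma X}{\ln X}\,W(Xz)\longrightarrow\frac1z\tag{A.1}$$
*smoothly* on $z>0$, by which we mean locally uniformly with all derivatives. In particular, for large $x$,
$$W(x)\sim\frac{\ln x}{\gamma x},\qquad U'(x)\sim\frac{\ln x}{\gamma x^2},\qquad U''(x)<0.\tag{A.2}$$

Let $x=\psi(k/N)$, $y=\psi(l/M)$ and $\epsilon=N/M$. When $x$ and $y$ are finite, (3) gives $T_2-T_1=M\Delta$, where
$$\Delta=\big(\tfrac12+\epsilon U(x)\big)y-\big(\tfrac\epsilon2+U(y)\big)x+U(y)-1+\epsilon\big(1-U(x)\big).$$
As $x\to\infty$ and $\epsilon\to0$, we obtain
$$\Delta\le-ax/5\ \text{ for }\psi(a/2)<y\le ax/2,\qquad \partial_y\Delta=\tfrac12+o(1)\ \text{ for }y\ge ax/2.\tag{A.3}$$
Hence $\Delta$ has a unique zero $y=Y(x,\epsilon)$ above $\psi(a/2)$, and $Y=(2a+o(1))x$. Define
$$v(u,\epsilon)=U\big(Y(\psi(u),\epsilon)\big),\qquad s=v-\epsilon v_\epsilon,\qquad w=a-u,$$
where the subscripts $u$ and $\epsilon$ denote partial derivatives.

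**Lemma 3.** *As $w\downarrow0$ and $\epsilon\to0$, we have $v,s\to a$ and $v_u,s_u\to1/(2a)$. If $a\ne1/2$, then*
$$v_{\epsilon\epsilon}=O(w),\qquad v_{u\epsilon\epsilon}\to\frac{1-4a^2}{4a^3}\ne0.$$
*If $a=1/2$, then*
$$s=\tfrac12+O(w),\quad s_u=1+O(w),\quad s_{uu}\to-4,\quad v_{\epsilon\epsilon}=O(w^2),\quad v_{u\epsilon\epsilon}\sim16w.$$

*Proof.* Set $x=Xz$ and $y=X\zeta$. Near $(z,\zeta,\epsilon)=(1,2a,0)$, the function $\Delta/X$ converges smoothly to $(\frac12+a\epsilon)\zeta-(\frac\epsilon2+a)z$. The implicit function theorem gives the smooth convergence
$$\frac YX\to \frac{2a+\epsilon}{1+2a\epsilon}\,z.$$
By (A.1), $\lambda=w/W(X)$ converges smoothly to $1/z$, so we may use $\lambda$ as a coordinate in place of $z$. Smoothly near $(\lambda,\epsilon)=(1,0)$,
$$\frac{a-v}{W(X)}=\frac{W(Y)}{W(X)}\to\lambda\,\frac{1+2a\epsilon}{2a+\epsilon}.$$
Differentiate, using $\partial_u=-W(X)^{-1}\partial_\lambda$, and evaluate at $\lambda=1$. This gives the general claims and those for $a\ne1/2$.

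If $a=1/2$, the equation $\Delta=0$ reads
$$\tfrac{1+\epsilon}2(Y-x)=-xW(Y)+\epsilon YW(x)+\tfrac{1-\epsilon}2+W(Y)-\epsilon W(x).$$
Here $Y/X\to z$ and $XW(X)\to\infty$. So $(Y-x)/(XW(X))$ converges smoothly to $-2(1-\epsilon)/(1+\epsilon)$. Since
$$u-v=(Y-x)\int_0^1W'\big(x+t(Y-x)\big)\,dt,$$
we obtain the smooth convergence
$$\frac{u-v}{W(X)^2}\to2\lambda^2\,\frac{1-\epsilon}{1+\epsilon}.$$
Differentiating gives the remaining claims. ∎

#### A.3.2 Which collisions the agents reach

From now on $N\ge1$, $M\in\mathcal M=[rN,2rN]$, $L=\ln r$ and $r\to\infty$. Put $x_k=\psi(k/N)$. For $br\le x_k<\infty$, define
$$\ell_k(M)=M\,v(k/N,N/M),\qquad \delta_k=2U'(2ax_k).$$
The estimates below are uniform in $N$, $M$ and these $k$. Differentiation in $M$ gives
$$\ell_k'=s=a+o(1),\qquad \ell_k''=\epsilon^2v_{\epsilon\epsilon}/M.\tag{A.4}$$
Lemma 3 also gives $\ell_{k+1}-\ell_k\sim\rho/(2a)$ whenever both are defined.

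By (A.3), for $l>aM/2$ the difference $T_2-T_1$ has the sign of $l-\ell_k$. If in addition $|T_2-T_1|\le1$ or $|l-\ell_k|\le2\delta_k$, then
$$T_2-T_1=(1+o(1))\,\frac{l-\ell_k}{\delta_k}.\tag{A.5}$$
Indeed, for $|y-Y|\le1$ both sides are asymptotic to $M(y-Y)/2$. Since $M\to\infty$, either hypothesis forces $|y-Y|\le1$, by (A.3) and the monotonicity of $U$.

Call a collision *early* if $l=0$, and *late* if $l>aM/2$. Let $E_k$ be the set of $M\in\mathcal M$ for which $(k,l)$ is a late collision for some integer $l$, whether or not the walk visits it. Put $K_0=4+2a(b+1)$.

**Lemma 4.** *For large $r$ the following hold.*

*(i) If the walk stops at a collision $(k,l)$, then $b\rho\le x_k<\infty$, and the collision is early or late.*

*(ii) Suppose the walk has no early collision, and $M\in E_k$ for some $k$ with $b\rho+K_0\le x_k<\infty$. Then the walk stops at a late collision whose first coordinate is at most $k$.*

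*(iii) If the walk stops at a late collision $(k,l)$, then $\omega_j=\mathrm{CC}$ exactly for $j\ge n$, where $n=(a+o(1))Mx_k$.*

*Proof.* Let $k_0$ be the least $k$ with $\lfloor T_1(k,0)\rfloor\ge\lfloor T_2(k,0)\rfloor$. The walk first moves to $(k_0,0)$. For $k<aN$,
$$T_1(k,0)-T_2(k,0)=\tfrac N2(x_k-b\rho)-N-(b+1)k.\tag{A.6}$$
This is below $-1$ if $x_k<b\rho$, and at least $1$ if $x_k\ge b\rho+K_0$. Hence $x_{k_0}\ge b\rho$, and the index $k$ in (ii) satisfies $k\ge k_0$. If $x_{k_0}=\infty$, there is no collision.

Suppose that $x_{k_0}$ is finite and $(k_0,0)$ is not a collision, so that $T_2<T_1$ there. For real $0\le l\le aM/2$, at $k=k_0$,
$$\partial_l(T_2-T_1)=1+(\tfrac12+k_0/M)\psi'(l/M)-x_{k_0}<-1.$$
The walk therefore moves in the second coordinate until $l>aM/2$. This proves (i).

For (ii), let $(k,l)$ be the given late collision. By (A.5), $|l-\ell_k|<1$. We show that the walk cannot leave the rectangle $[k_0,k]\times[0,l]$.

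- A step from $(k,l')$ to $(k+1,l')$ with $l'<l$ requires $l'>aM/2$ and $T_2>T_1$. This means $l'>\ell_k$, which is false.
- A step from $(k',l)$ to $(k',l+1)$ with $k'<k$ requires $l<\ell_{k'}\le\ell_k-1$, which is also false.
- At $(k,l)$ itself, the walk stops.

Both thresholds are finite throughout the rectangle, so the walk stops at a collision.

For (iii), we have $l=\ell_k+O(1)=(a+o(1))M$, so Lemma 2 gives the value of $n$. On that trial $q_1<1/x_k$ and $q_2<1/y$, where $y\sim2ax_k$. Thus $f_D(q_i)=c_4+o(1)<f_C(1)$, and also $f_D(q_i)<f_C(p_i)$. Further CC outcomes leave $q_i$ unchanged and move $p_i$ towards $1$. By the concavity of $f_C$, both agents keep cooperating. ∎

#### A.3.3 The size of the tendrils

**Lemma 5.** *For every interval $I\subset\mathcal M$ and fixed $\sigma>0$,*
$$|E_k\cap I|=(1+o(1))\delta_k|I|+O(\delta_k),$$
$$\big|\{M\in I:\|\ell_k(M)\|\le\sigma\delta_k\}\big|=(2\sigma+o(1))\delta_k|I|+O(\delta_k).$$
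*Moreover, suppose that $\ell_k(M^*)$ is an integer and $M^*$ is at distance at least $1$ from the ends of $\mathcal M$. Then $M^*$ is an endpoint of an interval of length $\delta_k/(3a)$ contained in $E_k$.*

*Proof.* Fix $l$. The threshold $T_1(k,l)$ does not depend on $M$. If its fractional part is $\theta$, a collision means $-\theta\le T_2-T_1<1-\theta$. By (A.4) and (A.5), this holds on a set of $M$ of measure $(1+o(1))\delta_k/a$, unless that set is cut off by an end of $I$. The interval $\ell_k(I)$ contains $(a+o(1))|I|+O(1)$ integers, and only $O(1)$ values of $l$ are affected by the ends. This proves the first formula. The second follows from (A.4) in the same way.

Within distance $\delta_k/(3a)$ of $M^*$ we have $|T_2-T_1|<1/2$, with opposite signs on the two sides of $M^*$. Take the side with $T_2\ge T_1$ if $\theta\le1/2$, and the other side otherwise. ∎

For $z\ge br$, let $S(z)$ be the sum of $\delta_k$ over $z\le x_k<\infty$. The terms decrease with $k$, and $k=NU(x_k)$. Comparison with an integral and (A.2) give
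$$\begin{aligned}S(z)&=2N\int_z^\infty U'(2ax)U'(x)\,dx+O\!\Big(\frac{\ln z}{z^2}\Big)\\&=(1+o(1))\frac{N\ln^2z}{6a^2\gamma^2z^3}+O\!\Big(\frac{\ln z}{z^2}\Big).\end{aligned}\tag{A.7}$$
Let $\mathbb P$ and $\mathbb E$ refer to $M$ uniform on $\mathcal M$. Since $\mathbb E\rho^{-3}=3/(8r^3)$,
$$\mathbb E\,S(b\rho)=(1+o(1))\Lambda+O(L/r^2),\qquad S(br)=(\tfrac83+o(1))\Lambda+O(L/r^2).\tag{A.8}$$
When $r\le N^{2/5}$, both $L/r^2$ and $1/(rN)$ are $o(\Lambda)$.

### A.4 Overlaps between tendrils

We use two standard results.

**Selberg's majorant** [16]. For an arc of length $\alpha$ in $\mathbb R/\mathbb Z$ and an integer $Q\ge1$, there is a trigonometric polynomial of degree at most $Q$ that dominates the indicator of the arc and has mean $\alpha+1/(Q+1)$. As it is nonnegative, its Fourier coefficients are at most this mean in modulus.

**Van der Corput's estimate** [17]. If a smooth real function satisfies $|\Phi''|\ge\mu>0$ on an interval, then the integral of $e^{2\pi i\Phi}$ over that interval is $O(\mu^{-1/2})$, with an absolute constant.

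Integration by parts also gives, when $\Phi'$ has no zero on $I$,
$$\Big|\int_Ie^{2\pi i\Phi}\Big|\ll\frac1{\min_I|\Phi'|}+\int_I\frac{|\Phi''|}{|\Phi'|^2}.\tag{A.9}$$

**Lemma 6.** *Fix $K>b$ and $\sigma>0$, and suppose $r\le N^{2/5}$. For any set $\mathcal K\subset\{k:br\le x_k\le Kr\}$ and any interval $I\subset\mathcal M$,*
$$\sum_{\substack{k,k'\in\mathcal K\\k\ne k'}}\mathbb P\big(M\in I,\ \|\ell_k\|\le\sigma\delta_k,\ \|\ell_{k'}\|\le\sigma\delta_{k'}\big)\le\mathbb P(I)\Big(2\sigma\sum_{k\in\mathcal K}\delta_k\Big)^2+o(\Lambda+\Lambda^2).$$

*Proof.* Put $w_0=L/r$, $J=Nw_0$ and $\delta=L/r^2$. For $k\in\mathcal K$ we have $a-k/N\asymp w_0$ and $\delta_k\asymp\delta$. So $\mathcal K$ lies in an interval of length $O(J)$. Also $J\delta\asymp\Lambda$ and $J\ge r^{3/2}$.

Replace both indicators by Selberg majorants with $Q=\lfloor r^2\rfloor$. As $1/Q=o(\delta)$, the constant terms give the stated main term, up to $o(\Lambda^2)$. The other terms contribute $O(\delta^2\Sigma)$, where
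$$\Sigma=\sum_{k\ne k'}\ \sum_{\substack{|h|,|h'|\le Q\\(h,h')\ne(0,0)}}\frac1{rN}\Big|\int_Ie^{2\pi i\Phi(M)}\,dM\Big|,\qquad \Phi=h\ell_k-h'\ell_{k'}.$$
It suffices to show that
$$\Sigma=o(J^2+Jr^2/L).\tag{A.10}$$

Write $m=h-h'$ and $\xi=h'(k'-k)/N$, so that $|\xi|\ll|h'|w_0$. By (A.4) and the mean value theorem,
$$\Phi'=(a+o(1))m-\Big(\frac1{2a}+o(1)\Big)\xi,\qquad \Phi''=\frac{\epsilon^2}{M}\big(m\,v_{\epsilon\epsilon}-\xi\,v_{u\epsilon\epsilon}\big),\tag{A.11}$$
with the derivatives of $v$ evaluated at points between $k/N$ and $k'/N$. Call a term *resonant* if $m\ne0$ and $a^2\le\xi/m\le4a^2$.

*Non-resonant terms.* Here $|\Phi'|\gg|m|+|\xi|$ and $|\Phi''|\ll(|m|+|\xi|)/(r^3N)$. By (A.9), each term is $\ll1/(rN(|m|+|\xi|))$. Summing separately over $m\ne0$ and $m=0$ gives
$$\ll\frac{J^2rL}{N}+\frac{JL\ln J}{r}=o(J^2).$$

*Resonant terms.* These satisfy $1\le|m|\ll|h'|w_0$. Put $\nu=1$ if $a\ne1/2$, and $\nu=w_0$ if $a=1/2$. Lemma 3 gives $v_{\epsilon\epsilon}=o(\nu)$ and $|v_{u\epsilon\epsilon}|\asymp\nu$. Therefore
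$$|\Phi''|\asymp\frac{\nu|m|}{r^3N}\quad\text{on }\mathcal M.\tag{A.12}$$
Let
$$F=\Phi'(rN),\qquad t=\frac{K_1\nu|m|}{r^2}+\frac{|h'|}{rN},$$
where the constant $K_1$ is large enough that $\Phi'$ varies by at most $t/2$ on $\mathcal M$. For fixed $h,h',k$, the values of $F$ at distinct $k'$ are $\gg|h'|/N$ apart, because $s_u\to1/(2a)$.

*Resonant terms with $|F|>t$.* By (A.9), each is $\ll1/(rN|F|)$. Their sum over $k'$ is $\ll(1+r^{-1}\ln J)/|h'|$. For each $h'$ there are $O(|h'|w_0)$ values of $m$. Summing also over $h'$ and $k$ gives
$$\ll JL(r+\ln J)=o(J^2).$$

*Resonant terms with $|F|\le t$.* We claim that, for fixed $h,h'$, the number of such pairs $(k,k')$ is
$$\ll\sqrt\nu\,J\,(1+J/r^2).\tag{A.13}$$
If $a\ne1/2$, each $k$ admits $\ll1+tN/|h'|\ll1+J/r^2$ values of $k'$, which proves the claim.

If $a=1/2$, put $j=k'-k$. Lemma 3 gives $F=m/2-\xi+O(|m|w_0)$. So $j$ takes
$$\ll1+(|m|w_0+t)N/|h'|\ll1+J|m|/|h'|$$
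values. For each resonant $j$, regard $F$ as a function of $u=k/N$. Then
$$\partial_uF=(1+o(1))m+(4+o(1))\xi.$$
This has modulus $\gg|m|$, because $m$ and $\xi$ have the same sign. Hence each $j$ admits
$$\ll1+tN/|m|\ll1+J/r^2+|h'|/(r|m|)$$
values of $k$. The product of the two counts is $\ll(1+Jw_0)(1+J/r^2)+r+J/r$. Since $J\ge r^{3/2}$, this proves (A.13).

By (A.12) and van der Corput's estimate, each of these terms is $\ll\sqrt{r/(N\nu|m|)}$. Multiply by (A.13), and sum over $|h'|\le r^2$ and $1\le|m|\ll rL$. The total is
$$\ll(J^2+Jr^2)\,r\sqrt{L/N}.$$
Because $r\le N^{2/5}$, we have $rL^{3/2}/\sqrt N\to0$. This proves (A.10). ∎

### A.5 Full derivation of Theorems 1 and 2

**The upper bound.** By (A.6), an early collision at a given $k$ confines $M$ to an interval of length $4/b$. By Lemma 4(i), at most $1+NW(br)$ values of $k$ are possible. Thus
$$\mathbb P(\text{the walk has an early collision})\ll\frac1{rN}+\frac L{r^2}.\tag{A.14}$$
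By Lemmas 4(i) and 5, the probability that the walk stops at a late collision is at most
$$\sum_k\mathbb P(M\in E_k,\ b\rho\le x_k)=(1+o(1))\,\mathbb E\,S(b\rho)+O\!\Big(\frac{S(br)}{rN}\Big).$$
Together with (A.8) and Lemmas 1 and 2, this proves Theorem 1(a) and the upper bound in Theorem 1(c).

**The lower bound in Theorem 1(c).** Fix $K>2b$. Let $Z$ count the indices $k$ with $M\in E_k$ and $b\rho+K_0\le x_k<Kr$. Lemma 5 and (A.7) give
$$\mathbb EZ=\big(1-\tfrac83(b/K)^3+o(1)\big)\Lambda.$$
By (A.5), $M\in E_k$ implies $\|\ell_k\|\le1.01\delta_k$. Since $(2.02\cdot8/3)^2<30$, Lemma 6 and (A.8) give
$$\mathbb EZ^2\le(1+o(1))(\Lambda+30\Lambda^2).$$
The Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

By Lemmas 4 and 1, $Z>0$ implies the cooperative steady state unless the walk has an early collision. By (A.14), that exception has probability $o(\min(1,\Lambda))$. Letting $K\to\infty$ after $r\to\infty$ proves (c).

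**Theorem 1(b).** Suppose $\Lambda\to\infty$, so that eventually $r\le N^{2/5}$. Fix a small $\alpha$ with $1/\alpha$ an integer. Divide $[r,2r]$ into intervals $[r_1,r_1+\alpha r]$. Take one of them, let $I$ be the corresponding interval of $M$, and set
$$\mathcal K=\{k:\ b(r_1+2\alpha r)\le x_k<b(r_1+3\alpha r)\}.$$
By (A.7), $\sum_{\mathcal K}\delta_k\asymp\Lambda$. For large $r$, all $M\in I$ and $k\in\mathcal K$ satisfy
$$b\rho+K_0\le x_k\le(1+3\alpha)b\rho.\tag{A.15}$$

Fix $\sigma\in(0,1)$, and let $Z_\sigma$ count the $k\in\mathcal K$ with $\|\ell_k\|\le\sigma\delta_k$. Put $\mu=2\sigma\sum_{\mathcal K}\delta_k$, which tends to infinity. Conditionally on $M\in I$, Lemma 5 shows that $Z_\sigma$ has mean $(1+o(1))\mu$. Lemma 6 shows that its second moment is at most $(1+o(1))\mu^2$. By Chebyshev's inequality, $Z_\sigma>0$ on all but a fraction $o(1)$ of $I$.

It remains to turn these near-coincidences into collisions. Call $M^*\in I$ a *centre* if it is at distance at least $1$ from the ends of $I$, and $\ell_k(M^*)$ is an integer for some $k\in\mathcal K$. Write $\delta=L/r^2$. By (A.4), all but a fraction $o(1)$ of $I$ lies within $O(\sigma\delta)$ of a centre, with an implied constant independent of $\sigma$.

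By Lemma 5, each centre is an endpoint of an interval of length $\gg\delta$ contained in $I\cap\bigcup_{\mathcal K}E_k$. The union of these intervals has $O(|I|/\delta)$ connected components. Enlarging every component by $O(\sigma\delta)$ adds only $O(\sigma|I|)$ to the measure. Hence
$$\mathbb P\Big(M\notin\bigcup_{k\in\mathcal K}E_k\ \Big|\ M\in I\Big)\le O(\sigma)+o(1).$$
The left side does not depend on $\sigma$, so it tends to zero. Combining this with (A.14), (A.15) and Lemmas 4 and 1, on each of the $1/\alpha$ intervals, proves (b).

**Theorem 2.** The preceding argument shows more. With probability $1-o(1)$, the walk stops at a late collision $(k,l)$ with $b\rho\le x_k\le(1+3\alpha)b\rho$. As $\alpha$ is arbitrary, Lemma 4(iii) gives
$$n=(ab+o(1))M\rho$$
outside a fraction $o(1)$ of the ratios. The number of terms CD or DC in $\omega$ is $k+l=O(M)=o(n)$. Lemma 1(ii) and the identity $M\rho=\eta_1/\eta_2^2$ finish the proof. ∎

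### A.6 Full derivation of Theorem 3

The largest index with $x_k$ finite is $k^*=\lceil aN\rceil-1$. Put
$$x^*=x_{k^*}=\psi(a-\vartheta/N),$$
which tends to infinity with $N$. If $\rho>x^*/b$, Lemma 4(i) excludes any collision, so CC is never played.

Conversely, put $r=(x^*-K_0)/b-1$ and $I=[rN,(r+1)N]$. Since $|I|=N\to\infty$, Lemma 5 shows that $E_{k^*}\cap I$ has positive measure. We must find a point of this set with no early collision.

By (A.6), an early collision with $M\in I$ requires $x_k\in[x^*-K_0-b,\,x^*]$. By (A.2), $\psi'(u)\sim\psi(u)/(a-u)$ as $u\uparrow a$, so $(\ln\psi)'\ge N/4$ on $[(k^*-1)/N,k^*/N]$ for large $N$. Hence $x_{k^*-1}\le e^{-1/4}x^*$, and only $k=k^*$ is possible. Early collisions are therefore confined to one interval of $M$ of length $4/b$.

Removing that interval from $I$ leaves an interval of length at least $N/3$. By Lemma 5, it meets $E_{k^*}$ in positive measure. At these points $b\rho+K_0\le x^*$, so Lemmas 4 and 1 give the cooperative steady state.

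The supremum of the cooperative ratios is thus $x^*/b+O(1)$. Finally, $W(x^*)=\vartheta\eta_1$, and (A.2) gives
$$x^*\sim\frac{\ln\big(1/(\vartheta\eta_1)\big)}{\gamma\vartheta\eta_1}.\qquad∎$$
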